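\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{keyidea}[theorem]{Key Idea}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\SampleTree}{\ensuremath{\mathtt{SampleTree}}}
\newcommand{\Signs}{\ensuremath{\mathtt{Signs}}}
\newcommand{\Guess}{\ensuremath{\mathtt{Guess}}}
\newcommand{\Project}{\ensuremath{\mathtt{Project}}}
\newcommand{\Ceff}{\mathtt{Ceff}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Exact random spanning trees in nearly-linear expected time\\ from a fixed-point iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

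\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a weighted uniformly random spanning tree of a connected, undirected graph with $m$ edges can be sampled exactly in expected time $\Ot(m\log^3(2\beta))$. Here $\beta$ is the ratio of the largest weight to the smallest, and arithmetic has unit cost. This implies Schild's bound of $m^{1+o(1)}\beta^{o(1)}$. A brief reduction then removes the dependence on $\beta$ and keeps the sample exact.

The algorithm repeatedly multiplies each weight by $1/2$ or $3/2$ until one tree dominates. It reads the multipliers off the fixed point of a random piecewise-linear contraction, and a Jacobian computation shows that they do not bias the tree. The proof rests on the matrix-tree theorem, the contraction mapping principle, and a black-box Laplacian solver.
\end{abstract}

\section{Introduction}

This paper gives a simple, nearly-linear time solution to a classical sampling problem:

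\begin{quote}
The input is a connected, undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges, and a weight $c_e>0$ on each edge. The output must be a random spanning tree whose law is exactly $\mu_c(T)\propto\prod_{e\in T}c_e$.
\end{quote}

Most earlier algorithms belong to one of three families:

\begin{itemize}
\item Linear-algebraic algorithms decide the edges in turn from their conditional marginals. They take $\Ot(n^\omega)$ time with fast matrix multiplication \cite{CMN96,HX16} and $\Ot(n^{4/3}m^{1/2}+n^2)$ time with approximate Schur complements \cite{DKPRS17}.
\item Random walk algorithms extract the tree from a walk on $G$ \cite{B89,A90,W96}, which Laplacian solvers can shortcut \cite{KM09,MST15}. This line led to Schild's exact sampler \cite[Theorem 1.1]{S18}, with expected runtime $m^{1+o(1)}\beta^{o(1)}$. We know of no other exact sampler with an almost-linear bound on general graphs.
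\item Markov chain algorithms exchange one tree edge at a time. Anari, Liu, Oveis Gharan, Vinzant, and Vuong \cite{ALOVV21} reach total variation distance $\epsilon$ in $O(m\log m\log(m/\epsilon))$ time, using log-concave polynomials and a modified log-Sobolev inequality \cite{CGM21}. Their sample is not exact. A general conversion to exact sampling \cite{GLMP24} gives a runtime that is at least quadratic in $n$.
\end{itemize}

Throughout, an arithmetic operation or comparison on real numbers costs one unit of time, as does drawing a uniform number from an interval. This is also the accounting used in \cite{S18}. The notation $\Ot$ hides only powers of $\log(2m)$. The main result is a new proof of Schild's theorem, with a better bound:

\begin{theorem}\label{thm:main}
For a connected graph with positive weights $c$ and $\beta=(\max_e c_e)/(\min_e c_e)$, a spanning tree with law exactly $\mu_c$ can be sampled in expected time $\Ot(m\log^3(2\beta))$.
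\end{theorem}

Schild also deduces an $\epsilon$-approximate sampler whose runtime, $m^{1+o(1)}\epsilon^{-o(1)}$, does not involve the weights \cite[Theorem 1.2]{S18}. A small change to that reduction eliminates its error:

\begin{theorem}\label{thm:weights}
For a connected graph with arbitrary positive weights $c$, a spanning tree with law exactly $\mu_c$ can be sampled with $\Ot(m)$ unit-cost operations in expectation.
\end{theorem}

The only substantial result that we import is a nearly-linear time Laplacian solver \cite{ST14}, which \cite{S18} uses as a black box too. The argument involves no random walks, Schur complements, graph decompositions, sketches, concentration inequalities, or mixing time bounds.

\subsection{Other contributions}

The proof samples trees by way of an easier distribution, which may be useful elsewhere.

\begin{definition}[Sign distribution]\label{def:signs}
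Let $Z(c)=\sum_T\prod_{e\in T}c_e$, where $T$ ranges over the spanning trees of $G$. For $s\in\{-1,1\}^E$, define
\[
c^s_e=c_e\left(1+\frac{s_e}{2}\right)\qquad\text{and}\qquad \nu_c(s)=2^{-m}\,\frac{Z(c^s)}{Z(c)}.
\]
\end{definition}

Since $Z$ is affine in each weight, the average of $Z(c^s)$ over all $s$ is $Z(c)$. Hence $\nu_c$ is a probability distribution. We sample from it without evaluating $Z$:

\begin{lemma}\label{lem:signs}
Given a connected graph with positive weights $c$ of max-to-min ratio $\beta$, the algorithm $\Signs(c)$ returns a vector $s\in\{-1,1\}^E$ with two guarantees:
\begin{itemize}
\item (Distribution) The law of $s$ is exactly $\nu_c$.
\item (Runtime) The expected time is $\Ot(m\log^2(2\beta))$.
\end{itemize}
\end{lemma}

\section{Algorithm Overview}

\subsection{Revealing the tree gradually}

Imagine that a tree $T\sim\mu_c$ has been drawn in secret. Each edge independently shows a sign, which is $+1$ with probability $3/4$ if the edge is in $T$ and with probability $1/2$ otherwise. The vector of signs has law $\nu_c$. Given the signs, the tree has law $\mu_{c^s}$, so we face the same problem with new weights.

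\begin{keyidea}[Reweighting]
Replacing $c$ by $c^s$ for $s\sim\nu_c$ gives a noisy look at all edges of the secret tree at once. After $O(\log(2m\beta))$ looks, its edges are likely to be very heavy and all other edges very light.
\end{keyidea}

At that point, independent coin flips find the tree. Sampling through noisy observations is a form of Eldan's stochastic localization \cite{E13,CE22}. It was applied to determinantal distributions, with Gaussian noise and approximate steps, in \cite{AHLVXY23}. What we add is a way to take each step exactly and in nearly-linear time.

\subsection{Turning a determinant into a volume}

Suppose that $F$ is a piecewise-linear bijection of a torus, and let $u$ be a uniform point. The chance that $F^{-1}(u)$ lies in a given piece is proportional to the volume of the piece times the Jacobian determinant of $F$ on it. We cut the torus $\R^E/2\Z^E$ into $2^m$ unit cubes, one for each sign vector $s$, and choose $F$ so that its determinant on cube $s$ is $Z(c^s)/Z(c)$.

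\begin{keyidea}[Sampling by inversion]
Let $P$ be the weighted orthogonal projection onto potential differences, and let $h$ be the triangle wave of period $2$, applied to each coordinate. The map $F(y)=y+\frac12Ph(y)$ has the required determinants. It differs from the identity by a contraction, so it can be inverted by an iteration that solves one Laplacian system per step.
\end{keyidea}

For example, if $G$ is a single edge, then $P=1$ and $F$ has slope $3/2$ on $(0,1)$ and slope $1/2$ on $(-1,0)$. The sign is $+1$ with probability $3/4$, as it should be.

Several ingredients have precedents. Spanning trees have been represented as cells of a zonotope \cite{DF94,GBV17} and as cells of a torus \cite{ABKS14}. They have also been sampled from a uniform element of the graph's Jacobian group \cite{BS13}. Related periodic tilings appear in \cite{DM24}. Our cells record only a noisy observation of the tree, and this is why a contraction can locate them. Absorbing a determinant into a change of variables is the idea of the Nicolai map \cite{N80}, and $F(y)=u$ is a periodic version of an absolute value equation \cite{MM06}. Finally, we obtain exact samples from approximate solves by raising the precision until the answer is certain, a device that \cite{S18} uses and attributes to Propp.

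\section{Preliminaries}

\subsection{Graphs and Laplacian matrices}

We allow parallel edges, discard loops, and assume $n\ge2$. Orient the edges arbitrarily and fix a root vertex. Let $B\in\R^{m\times(n-1)}$ be the signed edge-vertex incidence matrix with the root's column removed. Thus $Bx$ lists the differences of a potential $x$ across the edges, with the root held at $0$. Define
\[
C=\diag(c),\qquad L=B^\top CB,\qquad P=BL^{-1}B^\top C.
\]
The matrix $L$ is positive definite because $G$ is connected. For positive definite $M$, write $\|x\|_M=\sqrt{x^\top Mx}$, so that $\|Bx\|_C=\|x\|_L$. Since $P^2=P$ and $CP$ is symmetric, $P$ is an orthogonal projection for the inner product given by $C$. In particular,
\begin{equation}\label{eq:proj}
\|Pv\|_C\le\|v\|_C\qquad\text{for all }v\in\R^E.
\end{equation}

\begin{theorem}[Matrix-tree theorem \cite{K47}]\label{thm:matrix-tree}
For all positive weights $c$, $\det(B^\top\diag(c)B)=Z(c)$.
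\end{theorem}

\subsection{Laplacian solvers}

\begin{theorem}[\cite{ST14}; see \cite{KOSZ13,KS16} for simpler solvers]\label{thm:solver}
There is a randomized algorithm that takes $L$ as above, a vector $b$, and $\epsilon\in(0,1/2)$, and returns a vector $x$ in expected time $\Ot(m\log(1/\epsilon))$. With probability at least $1/2$,
\[
\|x-L^{-1}b\|_L\le\epsilon\|L^{-1}b\|_L.
\]
\end{theorem}

\subsection{Loops with geometric tails}

Fix constants $q\in(0,1)$ and $a\ge0$. If $\ell\ge1$, $K\ge 1$, and $\log K=O(\ell)$, then
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\min\{1,Kq^j\}\,(j+\ell)^a=O(\ell^{a+1}).
\end{equation}
To see this, split the sum at the first $j$ with $Kq^j\le1$, which is $O(\ell)$. Logarithms are to base $2$.

\section{Structure of the Argument and the Proof of Theorem \ref{thm:main}}

This section derives Theorem \ref{thm:main} from Lemma \ref{lem:signs} and two elementary lemmas. Section \ref{sec:progress} proves those two, and Section \ref{sec:signs} proves Lemma \ref{lem:signs}. Theorem \ref{thm:weights} is proved in Appendix \ref{sec:weights}.

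\subsection{Measuring progress}

The following potential is small when the edges of a typical tree have weight far above $1$ and the other edges have weight far below $1$:
\[
\phi(c,T)=\sum_{e\in T}c_e^{-1/2}+\sum_{e\notin T}c_e^{1/2},\qquad \Phi(c)=\sum_T\mu_c(T)\,\phi(c,T).
\]

\begin{lemma}\label{lem:reweight}
Let $s\sim\nu_c$, and let $\gamma=\frac12\sqrt{3/2}+\frac12\sqrt{1/2}<0.97$. Then:
\begin{itemize}
\item (No bias) $\E[\mu_{c^s}(T)]=\mu_c(T)$ for every spanning tree $T$.
\item (Progress) $\E[\Phi(c^s)]=\gamma\,\Phi(c)$.
\end{itemize}
\end{lemma}

\subsection{Guessing the tree}

Let $\Guess(c)$ return a set that contains each edge $e$ independently with probability $c_e/(1+c_e)$.

\begin{lemma}\label{lem:guess}
The set $X\gets\Guess(c)$ has two properties:
\begin{itemize}
\item (Distribution) Conditioned on being a spanning tree, $X$ has law $\mu_c$.
\item (Failure) The probability that $X$ is not a spanning tree is at most $\Phi(c)$.
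\end{itemize}
\end{lemma}

\subsection{An $\Ot(m\log^3(2\beta))$-time exact sampler}

\begin{quote}
\textbf{Algorithm} $\SampleTree(G,c)$
\begin{enumerate}
\item Scale $c$ so that its smallest entry is $1$.
\item Repeat:
\begin{enumerate}
\item $X\gets\Guess(c)$. If $X$ is a spanning tree, return $X$.
\item $s\gets\Signs(c)$ and $c\gets c^s$.
\end{enumerate}
\end{enumerate}
\end{quote}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Scaling does not change $\mu_c$. Number the rounds from $0$, let $c^{(k)}$ be the weights at the start of round $k$, and let $\tau$ be the round that returns. The updates to the weights ignore the guesses, so we may define $c^{(k)}$ for all $k$ by continuing them past round $\tau$.

\textbf{Number of rounds.} Initially $\Phi(c^{(0)})\le m\sqrt\beta$. If $\tau>k$, the guess in round $k$ fails. The ``Failure'' and ``Progress'' guarantees therefore give
\begin{equation}\label{eq:tail}
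\Pr[\tau>k]\le\E[\Phi(c^{(k)})]\le m\sqrt\beta\,\gamma^k.
\end{equation}

\textbf{Correctness.} Fix a spanning tree $T$. We show by induction on $k$ that
\begin{equation}\label{eq:invariant}
\mu_{c^{(0)}}(T)=\Pr[\tau<k\text{ and }T\text{ is returned}]+\E\big[\mathbf 1_{\tau\ge k}\,\mu_{c^{(k)}}(T)\big].
\end{equation}
This is trivial for $k=0$. Condition on a history that reaches round $k$ with weights $c$, and let $p$ be the probability that $\Guess(c)$ is a spanning tree. By Lemma \ref{lem:guess}, the round returns $T$ with probability $p\,\mu_c(T)$. With probability $1-p$ it instead draws fresh signs, and then $\mu_{c^{(k+1)}}(T)$ has mean $\mu_c(T)$ by ``No bias.'' The two contributions add up to $\mu_c(T)$, so the right side of \eqref{eq:invariant} is the same for $k+1$ as for $k$.

By \eqref{eq:tail}, the last term of \eqref{eq:invariant} tends to $0$ as $k\to\infty$. Hence $T$ is returned with probability $\mu_{c^{(0)}}(T)$.

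\textbf{Runtime.} Let $\ell=\log(2m\beta)$. The weights $c^{(k)}$ have max-to-min ratio at most $3^k\beta$. Drawing and testing $X$ takes $O(m)$ time. By Lemma \ref{lem:signs}, round $k$ has expected cost $\Ot(m(k+\ell)^2)$ given any history that reaches it. By \eqref{eq:tail} and \eqref{eq:sum}, the expected total is $\Ot(m\ell^3)=\Ot(m\log^3(2\beta))$.
\end{proof}

\section{Reweighting and Guessing}\label{sec:progress}

\begin{proof}[Proof of Lemma \ref{lem:reweight}]
The factor $Z(c^s)$ in $\nu_c(s)$ cancels the normalization of $\mu_{c^s}$, leaving
\begin{equation}\label{eq:bayes}
\nu_c(s)\,\mu_{c^s}(T)=\mu_c(T)\,\pi_T(s),\qquad\text{where}\quad \pi_T(s)=\prod_{e\in T}\frac{2+s_e}{4}\prod_{e\notin T}\frac12.
\end{equation}
For each $T$, $\pi_T$ is a product distribution on $\{-1,1\}^E$.

\textbf{No bias.} Sum \eqref{eq:bayes} over $s$.

\textbf{Progress.} By \eqref{eq:bayes}, $\E[\Phi(c^s)]=\sum_T\mu_c(T)\,\E_{s\sim\pi_T}[\phi(c^s,T)]$. Under $\pi_T$, the term of $\phi$ for an edge $e\notin T$ is multiplied on average by $\frac12(3/2)^{1/2}+\frac12(1/2)^{1/2}=\gamma$. The term for $e\in T$ is multiplied on average by $\frac34(3/2)^{-1/2}+\frac14(1/2)^{-1/2}$, which also equals $\gamma$.
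\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:guess}]
\textbf{Distribution.} We have $\Pr[X=T]=\prod_{e\in T}c_e\big/\prod_{e\in E}(1+c_e)$, and the denominator does not depend on $T$.

\textbf{Failure.} For any spanning tree $T$, a union bound and the inequality $1+c_e\ge\sqrt{c_e}$ give
\[
\Pr[X\text{ is not a spanning tree}]\le\Pr[X\ne T]\le\sum_{e\in T}\frac1{1+c_e}+\sum_{e\notin T}\frac{c_e}{1+c_e}\le\phi(c,T).
\]
Now average over $T\sim\mu_c$.
\end{proof}

\section{Sampling the Signs}\label{sec:signs}

It remains to prove Lemma \ref{lem:signs}. Scaling the weights does not change $\nu_c$, so $\Signs$ works with a scaled copy. Throughout this section, $1\le c_e\le\beta$. Consequently,
\begin{equation}\label{eq:norms}
\|v\|_\infty\le\|v\|_C\le\sqrt{m\beta}\,\|v\|_\infty\qquad\text{for all }v\in\R^E.
\end{equation}

\subsection{Changing variables on the torus}

For $t\in\R$, let $h(t)=\dist(t,2\Z)\in[0,1]$ and $\sigma(t)=(-1)^{\lfloor t\rfloor}$. Away from the integers, $\sigma$ is the slope of $h$. Apply both functions to vectors coordinatewise, and define $F:\R^E\to\R^E$ by
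\[
F(y)=y+\tfrac12Ph(y).
\]
The function $h$ is $1$-Lipschitz and $C$ is diagonal, so \eqref{eq:proj} gives
\begin{equation}\label{eq:contract}
\left\|\tfrac12Ph(z)-\tfrac12Ph(y)\right\|_C\le\tfrac12\|z-y\|_C.
\end{equation}

\begin{proposition}\label{prop:torus}
The map $F$ is a bijection. If $u$ is uniform in $[-1,1)^E$, then $y=F^{-1}(u)$ satisfies:
\begin{itemize}
\item (Distribution) $\sigma(y)$ has law $\nu_c$.
\item (Margin) $\Pr[\dist(y_e,\Z)\le t]\le2t$ for every edge $e$ and every $t\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Bijection.} The solutions of $F(y)=u$ are the fixed points of $y\mapsto u-\frac12Ph(y)$. By \eqref{eq:contract} and the contraction mapping principle, there is exactly one for each $u\in\R^E$.

Let $\Lambda=2\Z^E$. Since $h$ has period $2$, we have $F(y+\lambda)=F(y)+\lambda$ for $\lambda\in\Lambda$. As $F$ is injective, two points are congruent modulo $\Lambda$ if and only if their images are.

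\textbf{Jacobian.} For a sign vector $s$, let $S=\diag(s)$, and let $Q_s$ be the open unit cube $\{y:0<s_ey_e<1\text{ for all }e\}$. On $Q_s$ we have $\sigma(y)=s$ and $h(y)=Sy$, so $F$ agrees there with the linear map $I+\frac12PS$. The identity $\det(I+MN)=\det(I+NM)$ and Theorem \ref{thm:matrix-tree} give
\[
\det\left(I+\tfrac12PS\right)=\det\left(I+\tfrac12L^{-1}B^\top CSB\right)=\frac{\det\left(B^\top C(I+\frac12S)B\right)}{\det L}=\frac{Z(c^s)}{Z(c)}.
\]

\textbf{Distribution.} Let $A\subseteq Q_s$ be measurable. No two distinct points of $A$ are congruent modulo $\Lambda$, so the same holds for $F(A)$. Since $u$ is uniform on a fundamental domain of $\Lambda$, which has volume $2^m$,
\begin{equation}\label{eq:volume}
\Pr[y\in A+\Lambda]=\Pr[u\in F(A)+\Lambda]=2^{-m}\vol(F(A))=\nu_c(s)\vol(A).
\end{equation}
Taking $A=Q_s$ shows that the disjoint events $y\in Q_s+\Lambda$ have probabilities $\nu_c(s)$. These sum to $1$, and $\sigma(y)=s$ on $Q_s+\Lambda$.

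\textbf{Margin.} By \eqref{eq:volume}, conditioned on $\sigma(y)=s$, the point $y$ is uniform in $Q_s$ modulo $\Lambda$. Each $y_e$ is therefore uniform modulo $1$.
\end{proof}

\subsection{Projecting with a certified error}

An undetected solver failure could bias the sample. We rule this out by checking the residual.

\begin{proposition}\label{prop:project}
For $v\in[0,1]^E$ and $0<\eta\le m\beta$, there is an algorithm $w\gets\Project(v,\eta)$ with two guarantees:
\begin{itemize}
\item (Accuracy) Every output satisfies $\|w-Pv\|_C\le\eta$.
\item (Runtime) The expected time is $\Ot(m\log(2m\beta/\eta))$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $b=B^\top Cv$ and $\epsilon=\eta/(2nm\beta)$. Run the solver of Theorem \ref{thm:solver} independently until its output $x$ passes the test $n\|b-Lx\|_2\le\eta$. Return $w=Bx$.

The eigenvalues of $L$ lie in $[n^{-2},2m\beta]$. The upper bound follows from the trace. For the lower bound, Cauchy--Schwarz along a path from a vertex $a$ to the root gives $d_a^2\le n\|d\|_L^2$ for any potential $d$, and hence $\|d\|_2^2\le n^2\|d\|_L^2$. Now take $d=L^{-1}b-x$, so that $Ld=b-Lx$. The eigenvalue bounds give
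\[
\|Pv-Bx\|_C=\|d\|_L\le n\|b-Lx\|_2\le n\sqrt{2m\beta}\,\|d\|_L.
\]

\textbf{Accuracy.} This follows from the first inequality and the test.

\textbf{Runtime.} When the solver succeeds, $\|d\|_L\le\epsilon\|L^{-1}b\|_L=\epsilon\|Pv\|_C\le\epsilon\sqrt{m\beta}$ by \eqref{eq:proj} and \eqref{eq:norms}. The second inequality then shows that $x$ passes the test. So at most two calls are made in expectation.
\end{proof}

\subsection{Combining the pieces}

\begin{quote}
\textbf{Algorithm} $\Signs(c)$
\begin{enumerate}
\item Draw $u$ uniformly from $[-1,1)^E$. Set $z\gets u$ and $\eta\gets m\beta$.
\item While $\dist(z_e,\Z)\le\eta$ for some edge $e$:
\begin{enumerate}
\item $z\gets u-\frac12\Project(h(z),\eta/2)$.
\item $\eta\gets\frac34\eta$.
\end{enumerate}
\item Return $\sigma(z)$.
\end{enumerate}
\end{quote}

\begin{proof}[Proof of Lemma \ref{lem:signs}]
Let $y=F^{-1}(u)$, so that $y=u-\frac12Ph(y)$.

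\textbf{Invariant.} Whenever the loop condition is tested, $\|z-y\|_C\le\eta$. At the start, $\|u-y\|_C=\frac12\|Ph(y)\|_C\le m\beta$ by \eqref{eq:proj} and \eqref{eq:norms}. By \eqref{eq:contract} and Proposition \ref{prop:project}, one iteration leaves an error of at most $\eta/2+\eta/4$, which is the new value of $\eta$. In particular, $|z_e-y_e|\le\eta$ for every edge $e$.

\textbf{Distribution.} When the loop ends, each $z_e$ is farther than $\eta$ from every integer, so $\sigma(z)=\sigma(y)$. This vector has law $\nu_c$ by Proposition \ref{prop:torus}. The loop ends with probability $1$, as the next paragraph shows.

\textbf{Runtime.} Iteration $j=0,1,\dots$ starts with $\eta=\eta_j:=m\beta(3/4)^j$. It is executed only if some $y_e$ is within $2\eta_j$ of an integer. By ``Margin'' and a union bound, this has probability at most $4m\eta_j=4m^2\beta(3/4)^j$.

Let $\ell=\log(2m\beta)$. The invariant gives $|z_e|\le|u_e|+|u_e-y_e|+\eta\le3m\beta$. Binary search therefore finds $\lfloor z_e\rfloor$, and with it $h(z_e)$, $\sigma(z_e)$, and $\dist(z_e,\Z)$, in $O(\ell)$ steps. By Proposition \ref{prop:project}, iteration $j$ has expected cost $\Ot(m(j+\ell))$ given any history that reaches it. By \eqref{eq:sum}, the expected total is $\Ot(m\ell^2)=\Ot(m\log^2(2\beta))$.
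\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\appendix

\section{Exact sampling for arbitrary weights}\label{sec:weights}

As in the last appendix of \cite{S18}, we handle the edges from heaviest to lightest and temporarily ignore those that are much lighter than the current one. We add a rare correction that cancels the resulting error.

A \emph{random forest} of a possibly disconnected weighted graph $H$ consists of an independent random spanning tree in each component. We need two textbook facts about it.

\begin{theorem}[{\cite[Chapters 2 and 4]{LP16}}]\label{thm:classical}
Let $T$ be a random forest of $H$, and let $e=\{a,b\}$ be an edge with $a\ne b$.
\begin{itemize}
\item (Conditioning) Given $e\in T$, the rest of $T$ is a random forest of $H/e$. Given $e\notin T$, when this is possible, $T$ is a random forest of $H\setminus e$.
\item (Marginals) $\Pr[e\in T]=c_e/\Ceff_H(e)$, where the effective conductance $\Ceff_H(e)$ is the minimum of $\sum_{f=\{v,v'\}\in E(H)}c_f(x_v-x_{v'})^2$ over $x\in[0,1]^{V(H)}$ with $x_a=1$ and $x_b=0$.
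\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Assume $m\ge2$, and let $\delta=m^{-4}$ and $\rho=m/\delta$. Sort the edges by decreasing weight and split them into blocks $E_1,E_2,\dots$ as follows. Let $w_i$ be the largest weight outside the earlier blocks, and put
\[
E_i=\{e:w_i/\rho<c_e\le w_i\},\qquad W_i=\{e:w_i/\rho^2<c_e\le w_i\}.
\]
Since $w_{i+1}\le w_i/\rho$, we have $W_i\subseteq E_i\cup E_{i+1}$. Thus $\sum_i|W_i|\le2m$.

\textbf{The process.} Visit the edges in sorted order. Each edge is either added to the tree and contracted, or deleted. On reaching $e\in E_i$, let $J$ be the current graph, and let $H$ be its subgraph formed by the remaining edges of $W_i$. Let $p$ and $q$ be the probabilities that $e$ belongs to a random forest of $J$ and of $H$, respectively.

If $e$ has become a loop, then $p=q=0$. Otherwise, note that every edge of $J$ outside $H$ has weight less than $c_e/\rho$. Using the minimizer for $H$ as a potential on $J$ gives
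\[
c_e\le\Ceff_H(e)\le\Ceff_J(e)\le\Ceff_H(e)+mc_e/\rho\le(1+\delta)\,\Ceff_H(e).
\]
In both cases $(1-\delta)q\le p\le q$, so $r=(p-(1-\delta)q)/\delta$ lies in $[0,1]$.

Before the process starts, mark each edge independently with probability $\delta$. Add $e$ to the tree with probability $r$ if it is marked, and with probability $q$ if it is not.

\textbf{Correctness.} The mark on $e$ is independent of the earlier decisions. Given those decisions, $e$ is added with probability $(1-\delta)q+\delta r=p$. By ``Conditioning,'' the resulting tree has law $\mu_c$.

\textbf{Runtime.} If some edge is marked, run the process as written, computing each $p$ and $q$ by Gaussian elimination. This costs $O(m^4)$ and happens with probability at most $m\delta=m^{-3}$.

If no edge is marked, process a whole block at a time. Let $H_i$ be the graph $H$ at the start of block $i$. The probabilities $q$ used within the block are the successive conditional marginals of a random forest of $H_i$. So we may make all of the block's decisions by sampling such a forest and keeping its intersection with $E_i$. A union-find structure for the contractions lets us build $H_i$, without loops or isolated vertices, in $\Ot(|W_i|)$ time. Its weights have ratio at most $\rho^2=m^{10}$, so Theorem \ref{thm:main} applied to each component samples the forest in expected time $\Ot(|W_i|)$. The sum over $i$ is $\Ot(m)$.
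\end{proof}

\end{document}
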